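# A Counting Proof of the Error Bound for Mining Top-k Largest Tiles in a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tile is a closed itemset, and its area is its size times its frequency. The aTile algorithm of Lam, Pei, Prado, Jeudy and Fromont approximates the $k$ largest tiles in a sliding window of $w$ transactions. Its main guarantee is that, for i.i.d. transactions, a tile $I$ whose area exceeds the $k$-th largest area by $w\Delta>0$ is missed with probability less than $4w\,e^{-L\Delta^2/(2|I|^2)}$, where $L$ is a parameter of the algorithm. In this paper, we prove this bound by a short counting argument which needs no outside concentration inequality and removes the factor $4w$. The same argument bounds the number of false positives in terms of $k$ and the sizes of the top-$k$ tiles. We also give a direct proof of the deterministic guarantee for long lasting tiles.

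## 1 Introduction

Large tiles are useful summaries of transactional data, but finding the largest one is NP-hard [2]. For data streams, Lam et al. [1] therefore maintain lists of candidate tiles as the window slides. Their aTile algorithm keeps the lists short by extrapolating the area of a candidate once it has been observed for $L$ transactions. The main theorem on aTile [1, Lemma 1 and Theorem 2] says that, on i.i.d. data, a tile lying above the $k$-th largest area is lost with a probability that is exponentially small in $L$.

The proof in [1] compares two empirical frequencies with the unknown true frequency. It bounds both deviations by Hoeffding's inequality [3], and then sums over the $w$ possible pruning times.

In this paper we replace these steps by a single comparison. We fix the transactions of the window, so that only their order is random. A tile is lost only if it is too rare in some long prefix of the window. This makes it more likely that the tile is absent from *all* of the first few transactions, and the probability of that event is an explicit product. Comparing two such products gives the exponent of [1] without the factor $4w$. The true frequency, exponential moments and the union bound all disappear. The whole proof consists of Proposition 1 and Lemmas 1 and 2.

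We also recover the other three theorems of [1]: the exactness of cTile, the vanishing of false positives for i.i.d. data and bounded tile size, and the survival of long lasting tiles. One auxiliary statement is not recovered as it stands, namely the false positive estimate [1, Lemma 2], whose proof is omitted there. Section 5.2 proves a version with prefactor $k$ and the size of the top-$k$ tiles in the exponent. It also shows that the size of the reported tile cannot be used instead.

## 2 Related Works

Tile mining was introduced by Geerts, Goethals and Mielikäinen [2]. The algorithms studied here are due to [1], as is the idea of following a tile through its closed supersets. We know of no other analysis of aTile. Probabilistic pruning has also been used for top-$k$ frequent itemsets [4] and for top-$k$ queries over sliding windows [5].

The inequality in our Lemma 2 is not new. Maximal inequalities for sampling without replacement go back to Serfling [6], and Bardenet and Maillard [7, Theorem 2.4] prove one with a better constant by using martingales and exponential moments. Our proof combines two known ideas. The first is to bound a tail through the probability that a few indicators all equal one. It appears in the work of Chvátal [8], Impagliazzo and Kabanets [9] and, in the form closest to ours, Linial and Luria [10]. The second is to look at the last time of a deviation, as in the proof of Doob's inequality for reverse martingales. No result of these papers is assumed below.

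## 3 Problem Definition

A stream is a sequence of transactions $T_1,T_2,\dots$, each a finite subset of an alphabet $\Sigma$. For a nonempty itemset $X$, write
$$A_{i,t}(X)=|X|\cdot\#\{j: i\le j\le t,\ X\subseteq T_j\}.$$
The window at time $t$ is $W_t=T_{t-w+1}\cdots T_t$, and the *area* of $X$ in it is $A_t(X)=A_{t-w+1,t}(X)$. The *tiles* of a window are its closed itemsets, i.e. the nonempty sets obtained by intersecting one or more of its transactions. Let $\theta_t$ be the $k$-th largest area of a tile of $W_t$, or $0$ if there are fewer than $k$ tiles.

**Definition 1 (Stream Tiling [1]).** For every window, report $k$ tiles of largest area, or all tiles if there are fewer than $k$. Ties are broken arbitrarily.

When a single window is studied, we renumber time so that it is $W=T_1\cdots T_w$, and we write $A=A_w$ and $\theta=\theta_w$.

## 4 Algorithms

In this section we recall the two algorithms of [1] and the two properties of them that we need.

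### 4.1 Candidate Lists and Pruning

Fix an integer $L$ with $1\le L\le w$. The aTile algorithm keeps a list $C_i$ of itemsets for each transaction $T_i$ of the current window. At time $t$ this list has age $n=t-i+1$. An entry $X\in C_i$ then has the *score* $X^-=A_{i,t}(X)$ and the *estimate*
$$X^*=\begin{cases}X^-+(w-n)|X| & \text{if } n<L,\\ wX^-/n & \text{if } n\ge L.\end{cases}\tag{1}$$
(It does not matter below which case includes $n=L$.) Since $X^-\le n|X|$ and $n\le w$, in both cases
$$X^*\ \ge\ wX^-/n\ \ge\ X^-.\tag{2}$$

**Algorithm 1** aTile, on the arrival of $T_t$

1. Discard $C_{t-w}$. To each remaining list, add the nonempty intersections of its entries with $T_t$. Create $C_t=\{T_t\}$, or an empty list if $T_t=\emptyset$. Update the scores.
2. For $i=t$ down to $t-w+1$, prune each $X\in C_i$ for which $k$ distinct itemsets in $C_i,\dots,C_t$ have scores greater than $X^*$.
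3. Rank the distinct stored itemsets by their best scores. Report the first $k$, or all of them if there are fewer.

The cTile algorithm always uses the first formula of (1). The two formulas agree at $n=w$, so cTile is aTile with $L=w$.

### 4.2 Traces and the Cutoff

For a nonempty $I\subseteq T_i$, the *trace* of $I$ at time $t$ is the intersection of those transactions among $T_i,\dots,T_t$ that contain $I$. It starts as $T_i$, and each new transaction either leaves it unchanged or is intersected with it. So Step 1 keeps the trace in $C_i$ until it is pruned or the list expires. The trace contains $I$ and has the same occurrences in $T_i,\dots,T_t$, hence its score is at least $A_{i,t}(I)$.

The *cutoff* $\tau$ is the $k$-th score in the ranking at time $w$, or $0$ if fewer than $k$ itemsets are stored.

**Proposition 1.** *We have $\tau\le\theta$. Every entry pruned from $C_1,\dots,C_w$ by time $w$ had an estimate less than $\tau$.*

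*Proof.* Every itemset stored at time $w$ is a tile of $W$ whose score is at most its area, so $\tau\le\theta$. Now follow, up to time $w$, the $k$-th best score of distinct itemsets in the lists $C_1,C_2,\dots$. Step 1 cannot lower it. When an entry $X$ is pruned, this score exceeds $X^*\ge X^-$, so removing $X$ does not lower it either. Its final value $\tau$ therefore exceeds $X^*$. ∎

## 5 Theoretical Analysis

A *false negative* is a top-$k$ tile that is not reported. A *false positive* is a reported tile outside the top $k$.

For the probabilistic statements we assume that the $w$ transactions of $W$ are i.i.d., whereas [1] assumes this of $2w$ transactions. The tiles, their areas and the gap $\Delta$ are then random, but they depend only on the multiset $M$ of these transactions. We therefore condition on $M$, which fixes these quantities and leaves the order of the transactions uniformly random. Unconditional bounds follow by averaging over $M$.

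### 5.1 False Negative Bound

The first lemma holds for every stream. It says that an unreported tile is sparse in a long prefix of the window.

**Lemma 1.** *If a tile $I$ of $W$ is not reported, then $\frac wt A_{1,t}(I)\le\tau$ for some $t$ with $L\le t\le w$.*

*Proof.* If $A(I)\le\tau$, take $t=w$. Otherwise, let $T_i$ be the first transaction of $W$ containing $I$. The trace of $I$ in $C_i$ is pruned at some time $t\le w$, since it would otherwise end as $I$ itself, with score $A(I)>\tau$, and be reported. By Proposition 1, its estimate at time $t$ is less than $\tau$.

The first formula of (1) would give at least $A_{i,t}(I)+(w-n)|I|\ge A(I)>\tau$. So the second formula applies. Hence $L\le n\le t$ and $\tau>\frac wn A_{i,t}(I)\ge\frac wt A_{1,t}(I)$. ∎

For $L=w$, Lemma 1 says that every unreported tile has area at most $\tau$. Every reported tile has area at least $\tau$, so cTile is exact. This is [1, Theorem 1].

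The second lemma says that such a prefix is unlikely.

**Lemma 2.** *Given $M$, let $I$ be a tile and let $\Delta>0$. The event $E$ that $\frac wt A_{1,t}(I)\le A(I)-w\Delta$ for some $t$ with $L\le t\le w$ has probability at most $e^{-L\Delta^2/(2|I|^2)}$.*

*Proof.* Call a transaction a *miss* if it does not contain $I$. Let $a$ be the fraction of misses in $W$, and put $\varepsilon=\Delta/|I|$. Then $E$ says that some prefix of length $t\ge L$ has at least $(a+\varepsilon)t$ misses. We may thus assume $a+\varepsilon\le1$.

Let $r=\lceil\varepsilon L\rceil\le L$, and let $R$ be the event that the first $r$ transactions are all misses. Drawing a miss never raises the fraction of misses that remain, so $\Pr(R)\le a^r$.

On $E$, condition on the length $t$ of the *longest* such prefix and on its number $z$ of misses. Permuting the first $t$ transactions changes neither $t$ nor $z$, so these transactions are still in uniformly random order. The conditional probability of $R$ is therefore
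$$\prod_{j=0}^{r-1}\frac{z-j}{t-j}\ \ge\ \prod_{j=0}^{r-1}\frac{z-j}{t}\ \ge\ \prod_{j=0}^{r-1}(a+x_j),\qquad\text{where } x_j=\varepsilon-\frac jL>0 .$$
It follows that $\Pr(E)\prod_j(a+x_j)\le\Pr(R)\le a^r$. Since $a+x_j\le1$,
$$\Pr(E)\ \le\ \prod_j\frac{a}{a+x_j}\ \le\ \prod_j(1-x_j)\ \le\ e^{-\sum_j x_j}.$$
The $x_j$ form an arithmetic progression of $r\ge\varepsilon L$ positive terms starting at $\varepsilon$. Their sum is thus at least $L\varepsilon^2/2$. ∎

Together, the two lemmas give the main theorem.

**Theorem 1.** *Let the transactions of $W$ be i.i.d. Given $M$, let $I$ be a tile with $\Delta=(A(I)-\theta)/w>0$. Then*
$$\Pr(I\text{ is not reported}\mid M)\ \le\ e^{-L\Delta^2/(2|I|^2)}.$$

*Proof.* We have $\tau\le\theta=A(I)-w\Delta$. So if $I$ is not reported, Lemma 1 shows that the event $E$ of Lemma 2 occurs. ∎

This is the bound of [1, Lemma 1] divided by $4w$. Its limit form [1, Theorem 2] now holds however slowly $L$ grows compared with $w$. Let $\alpha(X)=|X|\Pr(X\subseteq T_1)$ be the expected area of $X$ in one transaction.

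**Corollary 1.** *Let the transactions be i.i.d. with a fixed distribution, and fix itemsets $I$ and $K$ with $\alpha(I)>\alpha(K)$. The probability that $K$ is the $k$-th largest tile and $I$ is an unreported tile tends to $0$ as $L\to\infty$, for any $w\ge L$.*

*Proof.* Put $\gamma=(\alpha(I)-\alpha(K))/2$. By the weak law of large numbers, $A(I)-A(K)<\gamma w$ has probability $o(1)$. For every other $M$ in which $I$ is a tile and $A(K)=\theta$, Theorem 1 gives the bound $e^{-L\gamma^2/(2|I|^2)}$. ∎

When $\Sigma$ is finite, one can sum over all pairs $I,K$, so neither itemset has to be named in advance.

### 5.2 False Positive Bound

A false positive takes the place of a top-$k$ tile, so the same lemmas apply.

**Theorem 2.** *Let the transactions of $W$ be i.i.d. Given $M$, suppose that the top-$k$ tiles $I_1,\dots,I_k$ have size at most $m$. For $\Delta>0$, let $N$ be the number of reported tiles of area at most $\theta-w\Delta$. Then*
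$$\Pr(N>0\mid M)\ \le\ \mathbb E(N\mid M)\ \le\ k\,e^{-L\Delta^2/(2m^2)}.$$

*Proof.* Suppose $N>0$. Reported tiles have area at least $\tau$, so $\tau\le\theta-w\Delta\le A(I_l)-w\Delta$ for every $l$. At most $k$ tiles are reported, so at least $N$ of the $I_l$ are not. By Lemma 1, the event of Lemma 2 occurs for each of these. Hence $N$ is at most the number of $I_l$ for which that event occurs, and we take expectations. ∎

This gives [1, Theorem 3].

**Corollary 2.** *Fix $k$, and let the transactions be i.i.d. with a fixed distribution and bounded tile size. Fix itemsets $J$ and $K$ with $\alpha(J)<\alpha(K)$. The probability that $K$ is the $k$-th largest tile and $J$ is reported tends to $0$ as $L\to\infty$, for any $w\ge L$.*

*Proof.* Put $\Delta=(\alpha(K)-\alpha(J))/2$. With probability $1-o(1)$ we have $A(J)\le A(K)-w\Delta$. For every such $M$ in which $K$ is the $k$-th largest tile, apply Theorem 2. ∎

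For a single tile $J$ of area $\theta-w\Delta$, Lemma 2 of [1] states a bound of the form $4w\,e^{-L\Delta^2/(2s^2)}$, where $s$ is a tile size. If $s$ bounds the sizes of the top-$k$ tiles, Theorem 2 implies this for $k\le4w$. For larger $k$ we obtain only the prefactor $k$. If $s=|J|$, the bound is false, as the next example shows.

*Example 1.* Let $w\ge40$ be a multiple of $10$, and take $k=1$ and $L=w/2$. Let $I$ and $J$ be disjoint, with $|I|=0.4w$ and $|J|=1$. Each transaction is $I$ with probability $1/w$ and $J$ otherwise. With probability bounded away from zero, $I$ occurs once in the first tenth of $W$, twice in the last tenth, and nowhere else. Then $\theta=A(I)=1.2w$ and $A(J)=w-3$, so $\Delta>1/5$.

Every estimate of $J$ is at least $w-6$, so $J$ is not pruned as long as the scores of $I$ are at most $0.8w$. At time $0.9w$, the first entry of $I$, if still present, has estimate at most $0.5w$, while $J$ has score at least $0.8w$ in the next list. That entry is therefore pruned by then, and the scores of $I$ never exceed $0.8w$. Thus $J$ is reported, although $4w\,e^{-L\Delta^2/(2|J|^2)}\le4w\,e^{-w/100}\to0$.

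### 5.3 Long Lasting Tiles

The last result, [1, Theorem 4], holds for every stream and every $L$. It is proved in [1] by contradiction, using a cover of the occurrences by intervals. We instead name the surviving list directly. We do so by minimizing a partial sum, as in the cycle lemma of Dvoretzky and Motzkin [11].

**Theorem 3.** *Let $J$ be a nonempty itemset occurring in $W_z$, with $A_t(J)\ge2\theta_t$ for all $z\le t<z+w$. Then for some $i$ with $z-w<i\le z$, the list $C_i$ contains $J$ or a superset of $J$ from its creation until it expires.*

*Proof.* Renumber time so that $z=w$, and put $F(t)=A_{1,t}(J)$ with $F(0)=0$. Choose $s\in\{0,\dots,w\}$ minimizing $F(s)-sF(w)/(2w)$. This expression is zero at $0$ and positive at $w$. Hence $s<w$ and $F(s)\le F(w)/2$. Let $i=s+1$ and, at time $t$, write $n=t-s$.

For $i\le t\le w$, minimality gives
$$\tfrac wn A_{i,t}(J)=\tfrac wn\,(F(t)-F(s))\ \ge\ F(w)/2\ \ge\ \theta_w .$$
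As $F(w)>0$, the case $t=i$ shows that $J\subseteq T_i$. For $w<t<i+w$, we have
$$\tfrac wn A_{i,t}(J)\ \ge\ F(t)-F(s)\ \ge\ F(t)/2\ \ge\ A_t(J)/2\ \ge\ \theta_t .$$
By (2), the trace of $J$ in $C_i$ has estimate at least $\frac wn A_{i,t}(J)$. Proposition 1, applied to $W_w$ in the first case and to $W_t$ in the second, shows that it is never pruned. ∎

## 6 Conclusions and Future Works

We proved the false negative bound of aTile from two elementary facts: a lost tile is sparse in a long prefix of the window, and such a prefix is rare in a random order. The proof removes the factor $4w$. Theorems 1 and 2 use independence only to make the order uniform, so they also hold for exchangeable transactions. We have not determined whether the prefactor $k$ in Theorem 2 is needed, nor the best constant that can replace $2$ in Theorem 3.
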